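# THE OPTIMAL COST OF JOINT ACQUISITION AND HALTING UNDER VIDEO-LEVEL RISK CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A question about a long video can often be settled by a few blocks, but a system must find those blocks and decide when to stop searching. We determine the minimax cost of doing both while keeping all of a video's answers consistent with their full-view references. Suppose that, on all but a $\delta$ fraction of videos, a fixed halting test is never misled by a view of at most $k$ blocks and can settle each question from one such view. Let $t\ge k$ bound the expected number of distinct blocks in these views. For videos that are Markov with respect to a graph $G$, the optimal cost at any video-level risk $\alpha\in[9\delta,1/3]$ is $\Theta(\Lambda_G(kt))$, where $\Lambda_G$ is an explicit graph quantity. The constants do not depend on the graph, the block costs, the risk, or the number of questions. With $K$ blocks, the cost is $\Theta(\min\{K,kt\})$ under independence and $\Theta(wkt\log(1+K/(wkt)))$ under temporal memory $w$. An optimal policy halts once no unread region has probability above $1/(12k)$ of containing evidence.

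## 1 INTRODUCTION

Active video understanding rests on the expectation that a small part of a recording determines each answer. EgoSchema calls such a part a *temporal certificate* (Mangalam et al., 2023). An annotator who has watched the video can point to it. A deployed system has to search for it.

Stability-Based Halting (SBH; Anonymous, 2026) addresses when to stop along a fixed observation path. It calibrates a halting test so that, with high probability, no question about a video stops early with an answer different from its expanded-view reference. That paper leaves open how to optimize acquisition and stopping together without losing this guarantee.

Two features make the problem difficult. Blocks are dependent, so a block may be worth reading only because it indicates where the evidence lies. The risk also concerns all questions at once, so errors that are rare for each question can accumulate. How much more must a reliable policy read than an annotator who already knows where to look?

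We answer this question in the minimax sense, up to universal constants, for every dependence graph. Cost is charged for reading blocks. The policy knows the law of the video, and its internal computation is not charged.

We make three contributions:

- **We give a joint policy whose guarantee does not depend on the number of questions.** *Shared Evidence Search* (SES) uses one statistic to decide both where to look and when to stop. Its video-level risk is at most $9\delta$ (Theorem 1).
- **We determine the optimal cost on every graph.** SES costs at most $12\Lambda_G(kt)$. Every policy can be forced to pay a constant fraction of $\Lambda_G(kt)$, even with a perfect halting test and risk $1/3$ (Theorem 2). This is the main result.
- **We identify when savings are possible.** We obtain sharp rates for temporal memory and show that treewidth decides whether sublinear cost is attainable. Observations must also be shared across questions (Section 5).

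## 2 RELATED WORK

**Calibrated stopping and acquisition.** Schuster et al. (2021) calibrate early exits against a full computation. SBH extends this idea to all questions and prefixes of a video and measures efficiency along its prescribed path. Baghi (2026) studies conditional validity under adaptive acquisition, and Hu et al. (2026) certify frozen families of acquisition policies. Our subject is the least cost that any valid policy can attain.

**Certificates and decision trees.** A total Boolean function with exact certificates of size $k$ has a decision tree of depth $k^2$ (Blum & Impagliazzo, 1987; Tardos, 1989). The closest earlier result is that of Smyth (2002). For one Boolean function of independent uniform bits, certificates that fail with probability $\varepsilon^3/30$ give a tree of depth $O(k^2/\varepsilon^3)$ and error $\varepsilon$. Related quadratic bounds for product distributions appear in Harsha et al. (2016) and Gavinsky et al. (2017). Ghuge et al. (2026) study certification of structured functions under correlations. We know of no earlier published bound for many arbitrary functions at a common risk, or of a matching characterization for general dependence graphs.

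**Techniques.** Like Smyth, we use the dual van den Berg–Kesten–Reimer (BKR) inequality of Kahn et al. (2011). Reading locations of high posterior relevance is the heavy-query method (Impagliazzo & Rudich, 1989; Barak & Mahmoody-Ghidary, 2009). Our graph quantity is built from the elimination orders behind treedepth (Nešetřil & Ossona de Mendez, 2006). The lower bound hides evidence using conservation constraints in the style of Tseitin (1968). Theorem 3 borrows the idea of recovering a set from a nearby set and a short sketch (Dodis et al., 2008).

## 3 PRELIMINARY STUDY

Does short evidence make a video cheap to search? Two observations show what a general answer must account for.

**Evidence size does not determine search cost.** Put a fair bit in one uniformly chosen block, leave the other $K-1$ blocks blank, and ask for the bit. One block is conclusive, yet error at most $1/3$ requires $\Omega(K)$ expected reads. Now let each blank block show whether the bit occurs earlier or later. The video becomes a Markov chain, and bisection needs $O(\log K)$ reads. Only the dependence structure has changed.

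**Single-question bounds scale poorly.** To control $Q$ questions by a union bound, one would apply Smyth's theorem at error $\alpha/Q$. This requires certificate failure of order $(\alpha/Q)^3$ and gives a cost per question that grows polynomially in $Q$. Section 5.3 shows that some polynomial growth is unavoidable when questions are handled separately. This motivates searching for the evidence of all questions together.

## 4 METHOD

### 4.1 OVERVIEW

The blocks already read divide the rest of the video into conditionally independent regions. For each region, SES computes the probability that it contains evidence for at least one question. It splits a region when this probability is large and halts when no such region remains.

### 4.2 EVIDENCE SETS AND VIDEO-LEVEL RISK

Let $G$ be a graph on a set $V$ of $K$ blocks, with reading costs $c_v\ge0$. A video is a finite-valued random vector $X=(X_v)_{v\in V}$. For $R\subseteq V$, the *regions* are the connected components of $G-R$. The video is *$G$-Markov* if, for every $R$, the contents of the regions are mutually independent given $X_R$. Every law that factorizes over cliques of $G$ has this property.

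Each question $q$ in a finite set has finitely many candidate answers and a reference answer $a_q(X)$, an arbitrary function of the video. A *halting test* receives $q$ and a view $(S,X_S)$, and either returns an answer or abstains. A video $x$ is *$k$-stable* if, for every question:

1. No view of at most $k$ blocks makes the test return an answer other than $a_q(x)$.
2. Some view $S_q(x)$ of at most $k$ blocks makes it return $a_q(x)$.

Fix a choice of these views. Put $U(x)=\bigcup_q S_q(x)$ on stable videos and $U(x)=\varnothing$ otherwise. A *$(k,t,\delta)$-instance* consists of a $G$-Markov law and the objects above, with

$$\Pr(X\text{ is not }k\text{-stable})\le\delta,\qquad \mathbb E|U(X)|\le t. \tag{1}$$

The first stability condition is what SBH's calibration controls if its video maximum is taken over all small views. The second says that short evidence exists, without saying how to find it.

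A policy knows the instance, reads blocks adaptively, and returns an answer $\widehat a_q$ to every question. It may be randomized. Its *video-level risk* is $\Pr(\exists q:\widehat a_q\ne a_q(X))$. Define

$$\mathrm{OPT}_G(k,t,\delta,\alpha)=\sup_{(k,t,\delta)\text{-instances}}\ \inf_{\text{policies of risk}\,\le\,\alpha}\ \mathbb E\sum_{v\text{ read}}c_v. \tag{2}$$

The supremum places no limit on the number of questions or the finite alphabet sizes.

### 4.3 A SEARCH RULE WITH REMAINING-VIDEO INFORMATION

A *sweep* $\sigma$ is a list of distinct blocks. It is *complete* if it lists all of $V$. For $v\in\sigma$, let $D_v^\sigma$ be the component containing $v$ after the blocks listed before $v$ are deleted. For a probability vector $\pi$ on $V$, define

$$L_{m,\pi}(\sigma)=\sum_{v\in\sigma}c_v\min\{1,m\pi(D_v^\sigma)\},\qquad \Lambda_G(m)=\max_\pi\ \min_{\sigma\text{ complete}}L_{m,\pi}(\sigma). \tag{3}$$

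For integer $m$, this measures the cost of locating $m$ independently placed items when the searcher is told which regions contain them. The function $\Lambda_G$ is nondecreasing, and $\Lambda_G(\beta m)\le\beta\Lambda_G(m)$ for $\beta\ge1$.

Given an instance, choose a probability vector with $\pi_v\ge\Pr(v\in U(X))/t$ and a complete sweep $\sigma$ minimizing $L_{kt,\pi}$. After reading $R$, the *relevance* of a region $D$ is

$$\mathrm{rel}(D)=\Pr\big(U(X)\cap D\ne\varnothing\mid X_R\big). \tag{4}$$

**Shared Evidence Search.** While some region has relevance greater than $1/(12k)$, read the earliest block of $\sigma$ that lies in such a region. When none remains, return a posterior mode of each reference answer.

### 4.4 CALIBRATED STOPPING

**Theorem 1 (Simultaneous reference consistency).** *On every $(k,t,\delta)$-instance, SES has video-level risk at most $9\delta$.*

*Proof sketch.* At halting, draw two independent completions of the video. If their answers differ, a single question witnesses the difference. Its evidence in one completion probably avoids all the evidence in the other. The dual BKR inequality converts such pairs into videos on which the test contradicts itself. Applying this to a shrinking family of answer sets shows that one answer vector carries nearly all the posterior mass. Appendix A.1 gives the full proof.

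Risk control can be retained when the working model is wrong. The next statement is split conformal calibration (Lei et al., 2018) with a binary score.

**Proposition 1 (Protection against misspecification).** *Freeze a deterministic policy and run it on $n$ calibration videos. Deploy it if fewer than $\lfloor\alpha(n+1)\rfloor$ of them have a reference disagreement, and otherwise read every block. If the calibration videos and the new video are exchangeable, the marginal video-level risk is at most $\alpha$. If they are i.i.d. and the frozen policy has risk at most $\alpha/2$, the fallback has probability at most $2e^{-\alpha n/6}$.*

For SES with a correct model, the last condition holds whenever $18\delta\le\alpha$. Appendix A.2 contains the proof.

### 4.5 OPTIMAL RISK-CONSTRAINED EFFICIENCY

**Theorem 2 (Optimal cost on every dependence graph).** *For every graph $G$, all nonnegative block costs, every integer $k\ge1$, every $t\ge k$, and all $0\le9\delta\le\alpha\le1/3$,*

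$$\frac{\Lambda_G(kt)}{3\cdot10^7}\ \le\ \mathrm{OPT}_G(k,t,\delta,\alpha)\ \le\ 12\,\Lambda_G(kt). \tag{5}$$

*SES attains the upper bound, which also holds for $0<t<k$. The lower bound holds with yes/no questions and $\delta=0$.*

*Proof sketch.* SES reads $v$ only when $D_v^\sigma$ has high relevance, which bounds the probability of each read. For the lower bound, we construct questions about $m=\Omega(kt)$ independent items. Their evidence uses at most $t$ items on average, but answering them requires a constant fraction of all $m$. Random flows hide the items in a $G$-Markov video that discloses only their regions. Finally, a minimax argument shows that a cheap search for a constant fraction of the items, under every location law, yields a cheap complete sweep. Appendices A.3–A.7 give the full proof.

Thus not knowing where the evidence lies costs as much as locating $k$ times more items than the evidence contains. The order of this cost is the same throughout $9\delta\le\alpha\le1/3$. We have not optimized the constants.

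## 5 CONSEQUENCES

We examine three questions, with unit block costs and the parameter range of Theorem 2:

Q1: How does temporal memory affect the cost? (Section 5.1)
Q2: Which dependence structures permit savings? (Section 5.2)
Q3: Why acquire for all questions together? (Section 5.3)

### 5.1 Q1: HOW DOES TEMPORAL MEMORY AFFECT THE COST?

The *memory-$w$ graph* joins blocks $i$ and $j$ when $0<|i-j|\le w$. Every Markov chain of order $w$ is Markov on this graph. No stationarity or mixing is required.

**Corollary 1.** *For independent blocks, $\mathrm{OPT}=\Theta(\min\{K,kt\})$. For the memory-$w$ graph with $w\ge1$,*

$$\mathrm{OPT}=\Theta\!\left(wkt\,\log\Big(1+\frac K{wkt}\Big)\right). \tag{6}$$

With $Q$ questions one may take $t=Qk$. SES then reads on average at most $12k^2$ blocks per question under independence, and $O(k^2\log(1+K))$ for a first-order Markov chain.

**Takeaway (Q1).** With bounded memory, video length enters only logarithmically, and the bound on cost per question does not grow with the number of questions.

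### 5.2 Q2: WHICH DEPENDENCE STRUCTURES PERMIT SAVINGS?

Let $s(G)$ be the least $s$ such that, for every probability vector on $V$, deleting some set of at most $s$ blocks leaves components of mass at most $1/2$. This number is within constant factors of treewidth plus one (Robertson & Seymour, 1986).

**Corollary 2.** *For $s=s(G)$ and $m\ge1$,*

$$s/2\le\Lambda_G(m)\le O\!\left(sm\log\Big(1+\frac K{sm}\Big)\right). \tag{7}$$

*Hence, for fixed $k$ and $t$, a sequence of graphs has $\mathrm{OPT}=o(K)$ if and only if its treewidth is $o(K)$.*

Appendix A.8 proves both corollaries.

**Takeaway (Q2).** Short, reliable evidence guarantees sublinear cost exactly when small sets of blocks can separate the video.

### 5.3 Q3: WHY ACQUIRE FOR ALL QUESTIONS TOGETHER?

SBH runs a separate observation process for each question. Call a family of single-question policies *separate* if they may share a random seed but do not share observations.

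**Theorem 3 (Separate acquisition).** *For every $\varepsilon\in(0,1)$ there is a constant $k$ with the following property. For all large $K$, some instance has $K$ i.i.d. binary blocks, polynomially many yes/no questions, and $\Pr(X\text{ is not }k\text{-stable})\le\varepsilon$, yet every separate family of video-level risk at most $\alpha$ reads at least $(1-\alpha-\varepsilon)K$ blocks per question on average.*

Reading everything with probability $1-\alpha$ is therefore essentially the best separate strategy for this instance. Appendix A.9 gives the construction.

**Takeaway (Q3).** The per-question bounds above are amortized. No stopping rule achieves them in general without sharing observations.

## 6 CONCLUSION

Under video-level risk control, the minimax cost of joint acquisition and halting is $\Theta(\Lambda_G(kt))$. A threshold on remaining-video relevance attains it for every graph and any number of questions. The cost guarantee assumes a correct Markov model and a test that is reliable on all small views. It does not account for posterior computation or repeated model scoring, and the lower bound uses large finite alphabets. Learning the relevance in Eq. (4) from real videos remains open.

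## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. Calibrated answer-stability halting for active long-video understanding. Under review at ICLR 2027, 2026.

M. Baghi. Conditional validity for adaptive modality acquisition: When the policy chooses its own calibration group. arXiv:2608.15520, 2026.

B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. In *CRYPTO*, 2009.

M. Blum and R. Impagliazzo. Generic oracles and oracle classes. In *FOCS*, 1987.

Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 38(1), 2008.

D. Gavinsky et al. Quadratically tight relations for randomized query complexity. arXiv:1708.00822, 2017.

R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

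L. Goldstein and Y. Rinott. Functional van den Berg–Kesten–Reimer inequalities and their duals, with applications. arXiv:1508.07267, 2015.

P. Harsha, R. Jain, and J. Radhakrishnan. Partition bound is quadratically tight for product distributions. In *ICALP*, 2016.

M. Hu et al. ActiveEvidence: Decision-focused evidence graphs with verifiable acquisition gaps. arXiv:2610.20532, 2026.

R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

J. Kahn, M. Saks, and C. Smyth. The dual BKR inequality and Rudich's conjecture. *Combinatorics, Probability and Computing*, 20(2), 2011.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523), 2018.

K. Mangalam, R. Akshulakov, and J. Malik. EgoSchema: A diagnostic benchmark for very long-form video language understanding. In *NeurIPS*, 2023.

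J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *European Journal of Combinatorics*, 27(6), 2006.

N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7(3), 1986.

T. Schuster, A. Fisch, T. Jaakkola, and R. Barzilay. Consistent accelerated inference via confident adaptive transformers. In *EMNLP*, 2021.

C. Smyth. Reimer's inequality and Tardos' conjecture. In *STOC*, 2002.

G. Tardos. Query complexity, or why is it difficult to separate $NP^A\cap coNP^A$ from $P^A$ by random oracles $A$? *Combinatorica*, 9(4), 1989.

G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

# APPENDIX

## A PROOFS

### A.1 PROOF OF THEOREM 1

Let $P$ be a product probability measure on a finite product of finite sets. A set of coordinates $I$ *forces* an event $A$ at $x$ if every point agreeing with $x$ on $I$ belongs to $A$. Let $A\Diamond B$ consist of the pairs $(x,y)$ for which two disjoint coordinate sets force $A$ at $x$ and $B$ at $y$, respectively. The dual BKR inequality (Kahn et al., 2011; see also Goldstein & Rinott, 2015, Theorems 1.4–1.5) states that

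$$(P\times P)(A\Diamond B)\le P(A\cap B). \tag{8}$$

Fix a terminal history of SES. Its posterior $P$ is a product measure whose coordinates are the contents of the regions. Put $b=P(X\text{ is not stable})$ and $g=1-b$. For a *box* $\Gamma=\prod_q\Gamma_q$ of answer vectors, put

$$z(\Gamma)=P\big(X\text{ is stable},\ (a_q(X))_q\in\Gamma\big).$$

**A constraint on every box.** Define two events:

- $A$: for every $q$, some view of at most $k$ blocks makes the test return an answer in $\Gamma_q$.
- $B$: for some $q$, some view of at most $k$ blocks makes it return an answer outside $\Gamma_q$.

On $A\cap B$, one question receives two different answers. Hence $P(A\cap B)\le b$.

Draw $x,y$ independently from $P$. With probability $g-z(\Gamma)$, the video $y$ is stable and $a_q(y)\notin\Gamma_q$ for some $q$. Fix such a $y$ and the first such $q$. The at most $k$ regions meeting $S_q(y)$ force $B$ at $y$.

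By the halting condition, $U(x)$ meets one of these regions with probability at most $k/(12k)=1/12$. If $x$ is stable and its answer vector lies in $\Gamma$, the regions meeting $U(x)$ force $A$ at $x$. Equation (8) therefore gives

$$\big(g-z(\Gamma)\big)\big(z(\Gamma)-\tfrac1{12}\big)\le b. \tag{9}$$

**Concentration on one vector.** Suppose $b\le1/9$, so $g\ge8/9$. If $z(\Gamma)\in[g/3,2g/3]$, the left side of Eq. (9) is at least

$$\frac{2g^2}9-\frac g{18}\ge\frac{92}{729}>\frac19.$$

Thus no box has mass in this interval.

Start with the full box, whose mass is $g$. Split any nonsingleton factor into two nonempty sets and retain the heavier box. A mass above $2g/3$ leaves a mass above $g/3$, which must again exceed $2g/3$. Repeating this ends at a single answer vector with mass $z>2g/3\ge16/27$.

This vector has probability above $1/2$, so it is the vector of posterior modes. Since $z-1/12>1/2$, Eq. (9) gives $g-z\le2b$. The conditional risk is at most $b+(g-z)\le3b$.

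If $b>1/9$, the conditional risk is at most $1<9b$. Averaging over terminal histories gives risk at most $9\,\mathbb Eb\le9\delta$. □

### A.2 PROOF OF PROPOSITION 1

Let $e_i$ indicate a disagreement of the frozen policy on video $i$, and put $j=\lfloor\alpha(n+1)\rfloor$. The deployed system fails only if $e_{n+1}=1$ and $\sum_{i\le n+1}e_i\le j$. By exchangeability, this has probability at most $j/(n+1)\le\alpha$.

In the i.i.d. case, Markov's inequality applied to $2^{e_1+\dots+e_n}$ bounds the fallback probability by $2^{-j}e^{\alpha n/2}$. Since $j\ge\alpha n-1$, this is at most $2e^{-\alpha n/6}$. □

### A.3 THE UPPER BOUND IN THEOREM 2

SES maintains the following invariant: every read neighbor of a region precedes all blocks of that region in $\sigma$. It holds initially. It is preserved because SES reads the first block of the region it splits. Consequently, whenever SES reads $v$, the region containing $v$ is exactly $D_v^\sigma$.

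The histories at which $v$ is read are disjoint events. On each, $U(X)$ meets $D_v^\sigma$ with conditional probability above $1/(12k)$. Hence

$$\Pr(v\text{ is read})\le12k\Pr\big(U(X)\cap D_v^\sigma\ne\varnothing\big)\le12kt\,\pi(D_v^\sigma).$$

This probability is also at most one. The expected cost is therefore at most $12L_{kt,\pi}(\sigma)\le12\Lambda_G(kt)$. □

### A.4 HIDING ITEMS IN A MARKOV VIDEO

In the *$(m,\pi)$ search game*, $m$ labeled items have independent locations $Z_i\sim\pi$. The searcher always knows which region contains each unfound item. Reading $v$ costs $c_v$ and finds the items located there.

Give the items independent finite-valued payloads $Y_i$, independent of the locations. Let $H_i$ be the component of $G$ containing $Z_i$.

**Lemma 1 (Flow embedding).** *Conditionally on $(H_i)_i$, there is a $G$-Markov video in which block $v$ displays $(i,Y_i)$ exactly when $Z_i=v$, with the following property. Any reading history determines the region $D_i$ of each unfound item. Given that history, the unfound locations and payloads are mutually independent, the locations have laws $\pi(\cdot\mid D_i)$, and the payloads have their prior laws.*

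*Proof.* Orient the edges and fix a root $o_H$ in each component $H$. For each item independently, choose a uniformly random flow $\varphi_i:E(H_i)\to\mathbb Z_{K+1}$ subject to

$$\operatorname{div}\varphi_i(v)=\mathbf 1\{v=Z_i\}-\mathbf 1\{v=o_{H_i}\}\qquad(v\in H_i).$$

Block $v$ records the flow values on its incident edges, and the labels and payloads of its items.

On a connected graph, every divergence vector with sum zero is realized by a flow on a spanning tree. All such vectors are realized by equally many flows, because the solution sets are cosets of one kernel.

For item $i$, consider the product of the following local factors:

- On each edge, the indicator that its two recorded flow values agree.
- At each vertex, the indicator of the divergence equation, with $\mathbf 1\{v=Z_i\}$ replaced by whether the item is displayed there.
- At each vertex $v$ displaying the item with payload $y$, the weight $\pi_v\Pr(Y_i=y)$.

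Summing the divergence equations shows that the number of vertices displaying the item is $1$ modulo $K+1$, hence exactly one. The product is therefore proportional to the law just defined. Multiplying over items shows that the video is $G$-Markov.

After reading $R$, all flow values on the boundary of a region $D$ are visible. Their signed sum and the known root determine whether $Z_i\in D$. Within the correct region, every location has the same number of flow completions, by the counting fact above. Its posterior weight is thus proportional to $\pi$. The likelihood factorizes over items and does not involve unfound payloads. □

Consider a policy that is told $(H_i)_i$ and then reads this video. By Lemma 1, the flows and payloads exposed by each read are conditionally independent of $(Z_i)_i$, given the past and the new feedback of the search game. A searcher can generate them from private randomness. Thus every such policy induces a search strategy with the same expected cost and the same expected number of found items.

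### A.5 QUESTIONS THAT REQUIRE MANY ITEMS

**Lemma 2 (Hard payloads).** *For $t\ge k\ge1$, there are $m\ge kt/192$ independent payloads and yes/no questions about them with two properties. Every embedding from Lemma 1 is a $(k,t,0)$-instance. On it, every policy of risk at most $1/3$ finds at least $m/16$ items in expectation.*

*Proof.* If $k<24$, use $m=\lfloor t\rfloor\ge t/2$ fair bits and ask for each bit. Its block is its evidence. Risk at most $1/3$ requires finding each item with probability at least $1/3$.

Now let $k\ge24$. Arrange the items in $N=\lfloor t/3\rfloor$ rows of length $r=\lfloor k/24\rfloor$. Then $N\ge t/4\ge6r$ and $m=Nr\ge kt/192$.

**Construction.** For $1\le j\le r$, put

$$M_j=\binom rj+1,\qquad \beta_j=(1-1/M_j)^{M_j-1}\in(1/e,1/2].$$

Let $J\ge1$ be the least integer with $\beta_1\cdots\beta_J\le1/r$. Then $J\le r$, and this product is at least $1/(er)$.

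For every set $S$ of $j\le J$ items in a row, give each member an independent uniform share in $\mathbb Z_{M_j}$. An item's payload is the list of its shares, so the payloads are independent. Call $S$ a *witness* if its shares sum to zero. These events are independent across sets and have probability $1/M_{|S|}$. Each row has one question: does it contain a witness?

**Short evidence.** The test returns yes when it sees a witness, returns no when it sees a whole row without one, and otherwise abstains. It is never wrong. As evidence, use the blocks holding a smallest witness, or the whole row if there is none. This takes at most $r\le k$ blocks. Its expected size is at most

$$\sum_{j\ge1}2^{-(j-1)}+r\,\beta_1\cdots\beta_J\le3.$$

Hence $\mathbb E|U|\le3N\le t$.

**Hardness.** Order found items by discovery time, breaking ties by label. By Lemma 1, each new payload has its prior law given everything preceding it. When the last member of a $j$-set is found, that set is therefore a witness with conditional probability $1/M_j$. The probability of seeing a witness among the first $\lfloor r/4\rfloor$ found items of a row is at most

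$$\sum_{j=1}^J\binom{\lfloor r/4\rfloor}{j}\Big/M_j\le\sum_{j\ge1}4^{-j}=\frac13. \tag{10}$$

At termination, call a row *open* if at most $r/4$ of its items have been found and they contain no witness. Given the history, an open row has no witness with probability at least $\beta_1\cdots\beta_J\ge1/(er)$. It has a witness with probability at least $1/(r+1)\ge1/(er)$, because some singleton is unfound.

The rows are conditionally independent. If $O$ rows are open, all answers are right with conditional probability at most $e^{-O/(er)}$. Concavity on $[0,N]$ and $N\ge6r$ give

$$\frac13\ge\mathbb E\big[1-e^{-O/(er)}\big]\ge\frac{\mathbb EO}N\big(1-e^{-6/e}\big).$$

Thus $\mathbb EO\le2N/5$. By Eq. (10), the expected number of rows with more than $r/4$ found items is at least $(1-\frac13-\frac25)N\ge N/4$. These rows contribute at least $Nr/16$ found items in expectation. □

### A.6 FROM ADAPTIVE SEARCH TO A PARTIAL SWEEP

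Write $\pi(\sigma)$ for the mass of the blocks listed in $\sigma$.

**Lemma 3 (Following one item).** *Suppose a strategy in the $(m,\pi)$ game has expected cost at most $C$ and finds at least $\varepsilon m$ items in expectation. Then some random sweep satisfies*

$$\mathbb E\,\pi(\sigma)\ge\varepsilon/2,\qquad \mathbb E\,L_{m,\pi}(\sigma)\le(1+2/\varepsilon)C.$$

*Proof.* Put $B=2/\varepsilon$. Choose an item $I$ uniformly. Let $\omega$ consist of $I$, the strategy's seed, and the other $m-1$ locations. Given $\omega$, the remaining location $Z_I$ has law $\pi$. Let $n_\omega(D)$ count the other items in $D$.

**The sweep.** Fix $\omega$ and vary $Z_I$ over the support of $\pi$. Two values of $Z_I$ produce the same run for as long as they lie in the same region. Hence the regions that can contain item $I$ form a forest under inclusion, with incomparable regions disjoint. For each such region $D$, the first block $v(D)$ subsequently read inside it, if any, is the same for all $Z_I\in D$.

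Delete every region with $n_\omega(D)>Bm\pi(D)$, together with its descendants. List the blocks $v(D)$ of the retained regions, with ancestors first, to obtain a sweep $\sigma_\omega$. Each $D$ is a component of the graph left after deleting its ancestors' blocks, and blocks from other branches lie outside it. Therefore $D_{v(D)}^{\sigma_\omega}=D$.

**Its cost.** Divide the cost of each read equally among the items in the region being split, ignoring reads in empty regions. The expected charge to $I$ is at most $C/m$. Given $\omega$, item $I$ pays $c_{v(D)}/(1+n_\omega(D))$ whenever $Z_I\in D$. Thus

$$\mathbb E\sum_{D:\,v(D)\in\sigma_\omega}c_{v(D)}\,\frac{m\pi(D)}{1+n_\omega(D)}\le C.$$

On a retained region, with $x=m\pi(D)$, the fraction is at least $x/(1+Bx)\ge\min\{1,x\}/(1+B)$. This proves the cost bound.

**Its mass.** During the run, let $D$ be the current region of item $I$. Track $n_\omega(D)/\pi(D)$, setting it to zero once $I$ is found. Its initial expectation is $m-1$.

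Given $I$ and the searcher's history, the items in $D$ are independent with law $\pi(\cdot\mid D)$. If a read moves $I$ to a region $D'$, the conditional expected number of other items there is $n_\omega(D)\pi(D')/\pi(D)$. The tracked ratio is therefore a nonnegative supermartingale. By the maximal inequality, it ever exceeds $Bm$ with probability at most $1/B$.

If $I$ is found and this excess never occurs, then $Z_I\in\sigma_\omega$. Consequently,

$$\mathbb E\,\pi(\sigma_\omega)=\Pr(Z_I\in\sigma_\omega)\ge\varepsilon-1/B=\varepsilon/2.\qquad\square$$

### A.7 COMPLETING THE LOWER BOUND

**Lemma 4 (Partial sweeps suffice).** *Let $a>0$. Suppose that for every $\pi$, some random sweep satisfies $\mathbb E\,\pi(\sigma)\ge a$ and $\mathbb E\,L_{m,\pi}(\sigma)\le b$. Then $\Lambda_G(m)\le4b/a^2$.*

*Proof.* Given probability vectors $\pi$ and $\rho$, apply the hypothesis to $(a/2)\pi+(1-a/2)\rho$. The resulting sweep satisfies $\mathbb E\,\rho(\sigma)\ge a/2$ and $\mathbb E\,L_{m,\pi}(\sigma)\le2b/a$. For any $W>4b/a^2$,

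$$\mathbb E\big[L_{m,\pi}(\sigma)-W\rho(\sigma)\big]\le2b/a-Wa/2<0.$$

The left side is continuous and concave in $(\pi,\rho)$, and linear in the law of $\sigma$. Both arguments range over compact convex sets. By the minimax theorem, one law of $\sigma$ makes it negative for every $(\pi,\rho)$.

For this law, let $p=\min_v\Pr(v\in\sigma)$. Taking $\rho$ to be a point mass shows that $p>0$ and that $\mathbb E\,L_{m,\pi}(\sigma)<Wp$ for every $\pi$.

Concatenate independent sweeps $\sigma_1,\sigma_2,\ldots$ from this law and delete repetitions. The result $\bar\sigma$ is almost surely complete. If $v$ first appears in $\sigma_j$, then $D_v^{\bar\sigma}\subseteq D_v^{\sigma_j}$. Moreover, $v$ is absent from the first $j-1$ sweeps with probability at most $(1-p)^{j-1}$, independently of $\sigma_j$. Hence, for every $\pi$,

$$\mathbb E\,L_{m,\pi}(\bar\sigma)\le\sum_{j\ge1}(1-p)^{j-1}Wp=W.$$

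It follows that $\Lambda_G(m)\le W$. □

*Proof of the lower bound in Theorem 2.* Take any $C>\mathrm{OPT}_G(k,t,\delta,\alpha)$ and the payloads of Lemma 2. Fix $\pi$. For every value of $(H_i)_i$, the embedded instance has a policy of risk at most $1/3$ and expected cost at most $C$.

By Lemmas 1 and 2, these policies give a strategy in the $(m,\pi)$ game with expected cost at most $C$ that finds at least $m/16$ items in expectation. Since $\pi$ was arbitrary, Lemma 3 supplies the hypothesis of Lemma 4 with $a=1/32$ and $b=33C$. Therefore

$$\Lambda_G(kt)\le192\,\Lambda_G(m)\le192\cdot4\cdot33\cdot32^2\,C<3\cdot10^7\,C.\qquad\square$$

### A.8 PROOFS OF COROLLARIES 1 AND 2

For a graph without edges, $L_{m,\pi}=\sum_v\min\{1,m\pi_v\}$. Its maximum over $\pi$ is $\min\{K,m\}$.

For the other lower bounds, fix a complete sweep, a vector $\pi$, and a threshold $x$. Deleting the blocks with $\pi(D_v^\sigma)>x$ leaves components of mass at most $x$. Indeed, each remaining component is contained in $D_v^\sigma$ for its first block $v$.

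**General lower bound.** Choose $\pi$ for which $s=s(G)$ deletions are needed. In every complete sweep, at least $s$ blocks have $\pi(D_v^\sigma)>1/2$. Thus $\Lambda_G(m)\ge s/2$ for $m\ge1$.

**General upper bound.** In each component $D$, list at most $s$ of its blocks that leave parts of size at most $|D|/2$, and recurse. The components in this recursion with size in $(2^{j-1},2^j]$ are disjoint, and there are at most $2K/2^j$ of them. For every $\pi$, the resulting sweep has

$$L_{m,\pi}\le\sum_{j\ge0}\min\{s,2^j\}\,\min\{m,2K/2^j\}.$$

Suppose $K\ge sm$. The terms with $2^j\le s$ sum to at most $2sm$, and those with $2^j\ge K/m$ sum to at most $4sm$. At most $1+\log_2(K/(sm))$ terms remain, each at most $sm$. If $K<sm$, use $\Lambda_G(m)\le K$. This proves Eq. (7). The last assertion of Corollary 2 follows because $x\log(1+1/x)\to0$ as $x\to0$.

**Memory $w$.** Deleting up to $w$ consecutive blocks starting at a weighted median shows that $s(G)\le w$. This gives the upper bound in Eq. (6).

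For the lower bound, take $\pi$ uniform and let $n(x)=|\{v:|D_v^\sigma|>x\}|$. After deleting these blocks, successive components are separated by at least $w$ deleted blocks. Hence $K-n(x)\le x(n(x)/w+1)$. For $x\le K/2$, this gives $n(x)\ge wK/(2(w+x))$. Therefore

$$L_{m,\pi}(\sigma)=\frac mK\int_0^{K/m}n(x)\,dx\ge\frac{wm}2\log\Big(1+\frac K{2wm}\Big).$$

Theorem 2 with $m=kt$ completes the proof. □

### A.9 PROOF OF THEOREM 3

Put $\gamma=\varepsilon/5$. For a large integer $u$, set

$$\lambda=u^3,\quad M=u^3-u^2,\quad d=2u^2,\quad b=M-d-3,\quad \ell=M+d+1.$$

Choose $u$ so that $1/u\le\gamma$ and $b/\lambda\ge1-\gamma$. These parameters stay fixed as $K\to\infty$.

Mark each block independently with probability $\lambda/K$. Call a video *typical* if it has between $M$ and $M+d$ marks. By Chebyshev's inequality, this fails with probability at most $\gamma$.

Let $Q=K^{d+1}$, and give every $M$-set $T$ of blocks an independent uniform label $h(T)\in\{1,\ldots,Q\}$. Question $q$ asks whether some fully marked $M$-set has label $q$. We fix $h$ after establishing two properties.

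**Few candidates.** Call an $M$-set $T'$ a *candidate* for $(T,q)$ if $|T'\setminus T|\le d$ and $h(T')=q$. At most $2^MK^d$ sets satisfy the first condition. The probability that some pair has more than $\ell$ candidates is at most

$$K^MQ\,(2^M/K)^{\ell+1}=O(1/K).$$

Assume that no pair does.

The test returns yes on seeing a marked $M$-set with label $q$. Otherwise, it returns no on seeing a marked $M$-set $T$ and an unmarked block from every candidate for $(T,q)$. In all other cases it abstains. On a typical video, any two marked $M$-sets satisfy $|T'\setminus T|\le d$, so the test is never wrong. Every typical video is thus $k$-stable with $k=M+\ell$.

Each $(M-1)$-set lies in at most $\ell$ sets of a given label. Hence, for every $q$,

$$\Pr(a_q(X)=\text{yes})\le\ell K^{M-1}(\lambda/K)^M=O(1/K). \tag{11}$$

**Labels are balanced on shallow events.** Call an event *shallow* if it is the event that a deterministic policy halts with a specified answer after seeing at most $b$ marks. There are at most $(K+1)^{b+1}$ observation strings with at most $b$ marks, and at most $K+2$ actions at each. Let $\mathcal F$ consist of the events obtained from a shallow event by removing at most $\lceil1/\gamma\rceil$ others. Then $\log|\mathcal F|=O(K^{b+1}\log K)$.

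On a typical video, draw a uniformly random marked $M$-set $T_X$. We claim that, with probability $1-o(1)$ over $h$, all $F\in\mathcal F$ and all $q$ satisfy

$$Q\Pr\big(X\in F,\ X\text{ typical},\ h(T_X)=q\big)\ge\Pr(F)-2\gamma. \tag{12}$$

Put $p_T=\Pr(X\in F,\ X\text{ typical},\ T_X=T)$. Symmetry gives $p_T\le1/\binom KM$. The left side of Eq. (12) is the sum of the independent nonnegative variables $Qp_T\mathbf 1\{h(T)=q\}$. Its mean is at least $\Pr(F)-\gamma$, and the sum of their second moments is at most $Q/\binom KM$.

The lower-tail bound obtained from $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives failure probability at most

$$\exp\!\Big(-\frac{\gamma^2}{2Q}\binom KM\Big)=\exp\big(-\Omega(K^{b+2})\big).$$

A union bound proves the claim. Fix $h$ with both properties.

**The cost.** Fix the shared seed of a separate family, and let $\mathcal E$ be the event that some answer is wrong. Let $A_q$ and $B_q$ be the shallow events on which policy $q$ returns yes and no, respectively.

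Greedily form a union $A$ of at most $\lceil1/\gamma\rceil$ events $A_q$ such that $\Pr(A_q\setminus A)\le\gamma$ for every $q$. Equation (11) gives $\Pr(A\setminus\mathcal E)\le\gamma$ for large $K$.

The events $\{X\in B_q\setminus A,\ X\text{ typical},\ h(T_X)=q\}$ are disjoint, and each implies $X\in\mathcal E\setminus A$. Equation (12) gives

$$\frac1Q\sum_q\Pr(B_q\setminus A)\le\Pr(\mathcal E\setminus A)+2\gamma.$$

Combining these bounds yields $Q^{-1}\sum_q\Pr(A_q\cup B_q)\le\Pr(\mathcal E)+4\gamma$.

After averaging over the seed, a uniformly chosen question's policy sees more than $b$ marks with probability at least $1-\alpha-4\gamma$. Each new read is a mark with conditional probability $\lambda/K$. The expected number of reads is therefore at least

$$\frac{Kb}\lambda\,(1-\alpha-4\gamma)\ge(1-\alpha-\varepsilon)K.\qquad\square$$
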